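# Unlabelled principal components of a Wishart matrix when the population eigenvalues are only finitely dispersed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takemura and Sheena found the limit distribution of the normalized eigenvalues and eigenvectors of a real Wishart matrix $W_p(n,\Sigma)$, $n\ge p$, as the largest ratio $\rho$ of consecutive population eigenvalues tends to zero. We study the Gram matrix $K$ of these normalized quantities, which is the population precision matrix of the standardized sample principal components. Once the order and signs of the components are disregarded, the limit distribution of $K$ holds *exactly* on the event that the condition number of $K$ is less than $1/\rho$. This threshold cannot be raised for any $\Sigma$ with distinct eigenvalues.

For fixed $p$, the worst-case total variation error is $\{4\rho/(1+\rho)^2\}^{(n-p+2)/2}$, up to factors polynomial in $n$. If the order is retained, the error is at least a constant times $\rho/n$. For growing $p\le\sqrt n$, the critical size of $1-\rho$ for the unordered approximation is $n^{-1/2}$, up to a factor $(\log p)^{3/2}$. As an application we bound from below the risk of covariance estimators that keep the sample eigenvectors.

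**Keywords and phrases**

Bartlett decomposition, Euler–Jacobi formula, inverse eigenvalue problem, Stein's loss, total variation, whitening.

## 1 Introduction

Suppose that $W$ has the real Wishart distribution $W_p(n,\Sigma)$ with $n\ge p\ge2$. Write $W=GLG'$ and $\Sigma=\Gamma\Lambda\Gamma'$, where $G,\Gamma$ are orthogonal and $L,\Lambda$ are diagonal with entries $l_1\ge\dots\ge l_p$ and $\lambda_1\ge\dots\ge\lambda_p>0$. Our object is the distribution of

$$K=Q'Q=L^{1/2}G'\Sigma^{-1}GL^{1/2},\qquad Q=\Lambda^{-1/2}\Gamma'GL^{1/2}.\tag{1}$$

If $x$ is a new observation with covariance $\Sigma$, then $K^{-1}$ is the covariance, given $W$, of its standardized sample principal components $L^{-1/2}G'x$.

Several limits of the sample eigenvalues and eigenvectors are known. Anderson (1963) treated $n\to\infty$ with $p$ fixed. For $p$ proportional to $n$, Ledoit and Péché (2011) obtained limits of averaged overlaps between sample and population eigenvectors. Takemura and Sheena (2005) fixed $n$ and $p$ and let

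$$\rho(\Sigma)=\max_{i<p}\lambda_{i+1}/\lambda_i\to0 .$$

Their Theorems 1 and 2 say that $Q$, with suitable column signs, converges in distribution to the Bartlett matrix $T$. This is the lower triangular matrix with positive diagonal and independent entries $t_{ii}^2\sim\chi^2_{n-i+1}$ and $t_{ij}\sim N(0,1)$, $i>j$. Hence $K$ converges to $T'T$. The closest later results are an asymptotic expansion around this limit (Sheena and Takemura (2007)) and a version for blocks of eigenvalues (Sheena and Takemura (2008)). Both still send eigenvalue ratios to zero.

We ask how much dispersion this limit law needs, and how accurate it can be. The answer depends on whether the components keep their labels. With labels, the error is at least of order $\rho$ for fixed $n,p$. Without labels, the corrections cancel identically on an explicit event. The approximation is then valid even when $\rho\to1$ slowly enough as $n\to\infty$. It is also valid at fixed $\rho$ when $p/n$ has a sufficiently small positive limit. Since $(T'T)^{-1}$ has the law of the covariance left after whitening by the Cholesky factor of $W$, this is a distributional identity between two of the standard whitening procedures surveyed by Kessy, Lewin and Strimmer (2018).

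The proof writes the density of the unlabelled $K$ as a sum over the real solutions of a multiplicative inverse eigenvalue problem. Fixed point methods for that problem go back to Hadeler (1969), and its complex solutions were studied by Friedland (1975). When all solutions are real, we evaluate the sum by the Euler–Jacobi formula. Cancellation over the real roots of a polynomial also underlies Arnold's (1985) extension of Newton's shell theorem. To our knowledge it has not been applied to sample eigenvectors.

Section 2 states the identity and the upper and lower bounds. Section 3 gives the application to estimation. The proofs are collected in Section 4, and a limit used for the lower bounds is recorded in the Appendix.

## 2 Distribution of the unlabelled components

For a positive definite matrix $A$, let $\kappa(A)$ be the ratio of its largest to its smallest eigenvalue. Let $R(A)$ be its correlation matrix and $A_I$ its principal submatrix on the index set $I$. Put

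$$A^\circ=\Pi A\Pi',$$

where $\Pi$ is an independent, uniformly distributed signed permutation matrix. The law of $A^\circ$ is equivalent to the law of $A$ modulo the order and signs of the coordinates.

Both $K$ and $T'T$ have the spectrum of a $W_p(n,I_p)$ matrix. In particular $\kappa(K)$ and $\kappa(T'T)$ have the same distribution. From now on the $\lambda_i$ are distinct.

Put $a_i=1/\lambda_i$, $Y=\operatorname{diag}(y_1,\dots,y_p)$ and $\Delta(y)=\prod_{i<j}(y_i-y_j)$. For a given $A$, the matrix $YA$ has eigenvalues $a_1,\dots,a_p$ if and only if

$$F_k(y):=\sum_{\#I=k}|A_I|\prod_{i\in I}y_i=e_k(a),\qquad 1\le k\le p,\tag{2}$$

where $e_k$ is the $k$th elementary symmetric polynomial. Let $J_A(y)=\det(\partial F_k/\partial y_i)$ and define

$$\Omega(A)=\sum_y\left|\frac{\Delta(y)}{J_A(y)}\right|,\qquad 
\omega(A)=\sum_{\sigma}\prod_{k=1}^p|A_{\{\sigma(1),\dots,\sigma(k)\}}|^{-1}.$$

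The first sum runs over the solutions $y\in(0,\infty)^p$ of (2) with $J_A(y)\ne0$. The second runs over all permutations. Let $\phi(A)=c_{n,p}|A|^{n/2}e^{-\operatorname{tr}A/2}$, where $c_{n,p}$ is the normalizing constant of the $W_p(n,I_p)$ density.

**Lemma 1** *The Lebesgue densities of $K^\circ$ and $(T'T)^\circ$ are $\phi\,\Omega/p!$ and $\phi\,\omega/p!$, respectively.*

Let $\mathcal R$ be the set of positive definite $A$ for which (2) has $p!$ distinct solutions in $(0,\infty)^p$. For $0<\rho<1$ write

$$\eta=\frac{4\rho}{(1+\rho)^2}.$$

**Lemma 2** *Let $\rho(\Sigma)\le\rho<1$. Each of the following conditions implies $A\in\mathcal R$.*

*(a) $\kappa(A)<1/\rho$.*

*(b) $|R(A)|>\eta$.*

*(c) With $H=R(A)-I_p$, $g=1-\rho$ and the operator norm $\|\cdot\|$,*

$$7g^{-1/2}\|H\|+28g^{-1}(\log p)\max_{j,k}|h_{jk}|<1 .$$

**Lemma 3** *If $A\in\mathcal R$, then $\sum_y\Delta(y)/J_A(y)=\omega(A)$, where the sum runs over the solutions of (2). Consequently $\Omega\ge\omega$ on $\mathcal R$.*

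Although each term of this sum depends on $\Sigma$, the total does not. This gives the main identity, which does not require normality.

**Theorem 1** *(i) Let $S$ be any random positive definite matrix such that $OSO'$ has the law of $S$ for every orthogonal $O$. Let $S=TT'$ be its Cholesky decomposition, and define $K$ by (1) from $W=\Sigma^{1/2}S\Sigma^{1/2}$. Then*

$$P(K^\circ\in\mathcal B)=P((T'T)^\circ\in\mathcal B)\quad\text{for every Borel set }\mathcal B\subset\{A:\kappa(A)<1/\rho(\Sigma)\}.\tag{3}$$

*(ii) If $S\sim W_p(n,I_p)$, then for every $\Sigma$ with distinct eigenvalues, (3) becomes false when $1/\rho(\Sigma)$ is replaced by any larger number.*

Part (i) applies, for example, to positive definite affine equivariant scatter estimators under elliptical sampling. In the remaining statements $W$ is again Wishart. Define

$$d(\Sigma)=\sup_{\mathcal B}\bigl|P(K^\circ\in\mathcal B)-P((T'T)^\circ\in\mathcal B)\bigr|,\qquad
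\varepsilon(n,p,\rho)=\sup_{\rho(\Sigma)\le\rho}d(\Sigma).$$

Put $N_i=(T'T)_{ii}$ and $B_i=t_{ii}^2/N_i$. The variables $N_1,\dots,N_p,B_1,\dots,B_{p-1}$ are independent, and

$$N_i\sim\chi^2_{n+p+1-2i},\qquad B_i\sim\mathrm{Beta}\Bigl(\frac{n-i+1}2,\frac{p-i}2\Bigr),\qquad |R(T'T)|=\prod_{i<p}B_i.\tag{4}$$

**Theorem 2** *Let $\nu=n-p+2$. There are positive constants $c_p,C_p$, depending only on $p$, such that for all $n\ge p$ and $0<\rho<1$,*

$$c_p\,n^{-1/2}\eta^{\nu/2}\le\varepsilon(n,p,\rho)\le C_p\,n^{(p+1)(p-2)/4}\eta^{\nu/2}.\tag{5}$$

*For fixed $p$ and any sequence of pairs $(n,\rho)$, we have $\varepsilon\to0$ if and only if $\eta^n\to0$. For $p=2$ and $\rho=\lambda_2/\lambda_1$,*

$$d(\Sigma)=P(B_1<\eta)=P\Bigl(|t_n|>\frac{\sqrt n\,(1-\rho)}{2\sqrt\rho}\Bigr),\tag{6}$$

*where $t_n$ has Student's distribution with $n$ degrees of freedom.*

Thus for fixed $n,p$ the worst-case error has exact order $\rho^{(n-p+2)/2}$. For fixed $p,\rho$ it is $\eta^{n/2+o(n)}$. The condition $\eta^n\to0$ covers both infinite dispersion and large samples with $\sqrt n(1-\rho)\to\infty$.

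The next theorem allows the dimension to grow.

**Theorem 3** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge p\ge2$ and $0<\rho<1$.*

*(i) If $\tau=(1-\sqrt\rho)/(1+\sqrt\rho)$ exceeds $\sqrt{p/n}$, then $\varepsilon\le2\exp\{-(\tau\sqrt n-\sqrt p)^2/2\}$.*

*(ii) If $1-\rho\ge Cp/n$, then $\varepsilon\le p^2\exp\{-cn(1-\rho)^2/(\log p)^2\}$.*

*(iii) If $1-\rho\le(6n)^{-1/2}$, then $\varepsilon\ge c$.*

If $p/n\to\gamma\in(0,1)$, part (i) gives an exponentially small error for every fixed $\rho<\{(1-\sqrt\gamma)/(1+\sqrt\gamma)\}^2$. If $p\le\sqrt n$, part (ii) gives $\varepsilon\to0$ whenever $\sqrt n(1-\rho)/(\log p)^{3/2}\to\infty$, and (iii) shows that the power of $n$ is optimal. We do not determine the critical gap when $p$ is much larger than $\sqrt n$.

Finally, this accuracy is impossible if the labels are kept.

**Theorem 4** *Let $S\sim W_p(n,I_p)$. The total variation distance between the laws of $(K_{11},\dots,K_{pp})$ and $(N_1,\dots,N_p)$ is at least*

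$$\frac{2\rho(\Sigma)}{np}\,E[\kappa(S)^{-1}].$$

For fixed $p$ the expectation is bounded away from zero in $n$, because $\kappa(S)\to1$ in probability.

## 3 Application to estimation of covariance matrix

Let $\ell$ be a nonnegative continuous loss that depends only on the eigenvalues of $\widehat\Sigma\Sigma^{-1}$. An estimator that keeps the sample eigenvectors has the form $\widehat\Sigma=GL^{1/2}DL^{1/2}G'$, with $D=D(W)$ positive diagonal. The eigenvalues of $\widehat\Sigma\Sigma^{-1}$ are then those of $DK$. The smallest loss such an estimator could reach, even with knowledge of $\Sigma$, is

$$\ell^*(K)=\inf_D\ell(DK).$$

This quantity is unchanged by signed permutations. So for every such loss, the law of $\ell^*(K)$ is within $d(\Sigma)$ in total variation of the law of $\ell^*(T'T)$, which involves no parameter.

For Stein's loss $\ell_1=\operatorname{tr}\widehat\Sigma\Sigma^{-1}-\log|\widehat\Sigma\Sigma^{-1}|-p$, the minimax risk is

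$$\bar R=\sum_{i=1}^p\bigl\{\log(n+p+1-2i)-E\log\chi^2_{n-i+1}\bigr\}$$

(James and Stein (1961)).

**Corollary 1** *Every estimator that keeps the sample eigenvectors satisfies, at every $\Sigma$ with distinct eigenvalues,*

$$E_\Sigma\,\ell_1\ \ge\ \bar R-\sum_{i=1}^p\frac2{n+p+1-2i}-3p\sqrt{d(\Sigma)}.$$

Lemma 4 of Takemura and Sheena (2005) bounds the risk in the limit $\rho\to0$, under convergence assumptions on the estimator. Corollary 1 holds at finite dispersion and places no condition on $D(W)$. In the proportional regime described after Theorem 3, $\bar R$ is of order $p$, yet these estimators can save only $O(1)$ at any $\Sigma$ with $\rho(\Sigma)\le\rho$.

## 4 Proofs

We may assume $\Gamma=I_p$ throughout. We often use the following consequence of the monotonicity of eigenvalues. If $A$ has extreme eigenvalues $s_-\le s_+$ and $Y$ is positive diagonal, the $i$th smallest eigenvalue $\mu_i(y)$ of $Y^{1/2}AY^{1/2}$ satisfies

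$$s_-\,y_{(i)}\le\mu_i(y)\le s_+\,y_{(i)},\tag{7}$$

where $y_{(i)}$ is the $i$th smallest coordinate of $y$.

### Proof of Lemma 1

Normalize Haar measure $dG$ on $\mathcal O(p)$ so that $(x,G)\mapsto G\operatorname{diag}(x)G'$ has Jacobian $|\Delta(x)|$. Give the sample eigenpairs a random order and random signs, so that (1) produces $K^\circ$. Then $(l,G)$ has density

$$(2^pp!)^{-1}|L|^{-(p+1)/2}|\Delta(l)|\,\phi(A),\qquad A=L^{1/2}G'\Lambda^{-1}GL^{1/2},$$

on $(0,\infty)^p\times\mathcal O(p)$. Put $y_i=1/l_i$. Since $|\Delta(l)|\,dl=|Y|^{-(p+1)}|\Delta(y)|\,dy$, the density of $(y,G)$ is

$$(2^pp!)^{-1}|Y|^{-(p+1)/2}|\Delta(y)|\,\phi(A).\tag{8}$$

To find the Jacobian of $\Psi_a:(y,G)\mapsto A$, let $a$ vary as well. With $M=G'\operatorname{diag}(a)G$ and $A=Y^{-1/2}MY^{-1/2}$, consider

$$(y,a,G)\mapsto(y,M)\mapsto(y,A)\mapsto(F(y),A).$$

The three Jacobians are $|\Delta(a)|$, $|Y|^{-(p+1)/2}$ and $|J_A(y)|$. The composition equals $(e(a),\Psi_a(y,G))$, and $a\mapsto e(a)$ has Jacobian $|\Delta(a)|\neq0$. Hence $\Psi_a$ has Jacobian

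$$|Y|^{-(p+1)/2}|J_A(y)|.\tag{9}$$

The function $J_A(y)$ is real analytic in $(y,G)$. It equals $|A|\Delta(a)\ne0$ when $G$ is diagonal, and both components of $\mathcal O(p)$ contain diagonal matrices. Its zero set is therefore null.

Given $A$, each positive solution of (2) corresponds to exactly $2^p$ matrices $G$. Dividing (8) by (9) and summing over preimages gives $\phi\,\Omega/p!$.

The density of $T$ is $2^pc_{n,p}\prod_i t_{ii}^{n-i}e^{-\operatorname{tr}T'T/2}$, and $T\mapsto A=T'T$ has Jacobian $2^p\prod_it_{ii}^i$. Since $|A_{\{i,\dots,p\}}|=\prod_{j\ge i}t_{jj}^2$, the density of $T'T$ is

$$\phi(A)\prod_{i=1}^p|A_{\{i,\dots,p\}}|^{-1}.$$

Averaging over signed permutations gives $\phi\,\omega/p!$. ∎

### Proof of Lemma 2

Suppose that $I_1<\dots<I_p$ are disjoint compact intervals in $(0,\infty)$. For a permutation $\sigma$, consider on the box $\{y:y_{\sigma(i)}\in I_i\text{ for all }i\}$ the continuous map

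$$y_{\sigma(i)}\longmapsto a_i\,y_{\sigma(i)}/\mu_i(y),\qquad1\le i\le p.\tag{10}$$

If this map sends the box into itself, Brouwer's theorem gives a point with $\mu_i(y)=a_i$ for all $i$. The $p!$ boxes are disjoint. It therefore suffices to find intervals for which (10) preserves every box.

(a) Take $I_i=[a_i/s_+,\,a_i/s_-]$. These intervals are disjoint because $a_{i+1}/a_i\ge1/\rho>s_+/s_-$. The boxes are preserved by (7).

(b) Rescaling $y$ shows that $A\in\mathcal R$ if and only if $R(A)\in\mathcal R$. Let $r_\pm$ be the extreme eigenvalues of $R(A)$. If both are replaced by their average, the $p$ eigenvalues still have mean one, so their product is at most one. Thus

$$|R(A)|\le 4r_-r_+/(r_-+r_+)^2 .$$

Condition (b) forces $r_+/r_-<1/\rho$, and (a) applies to $R(A)$.

(c) Assume $A=I_p+H$ and take $I_i=[a_ie^{-g/8},a_ie^{g/8}]$. These are disjoint because $a_{i+1}/a_i\ge e^g$. The hypothesis is invariant under permutations, so we may take $\sigma$ to be the identity. It suffices to show $|\log(\mu_i(y)/y_i)|\le g/8$ on the box.

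Fix $i$, let $z=y_ie^{\pm g/8}$, and put $\delta_j=1-z/y_j$. On the box,

$$|\log(z/y_j)|\ge g(1+|j-i|)/8\qquad\text{for all }j.$$

Since $|1-e^x|^{-1}\le1+1/|x|$, we obtain

$$|\delta_j|^{-1/2}\le1+v_j,\qquad v_j=\Bigl\{\frac8{g(1+|j-i|)}\Bigr\}^{1/2}.$$

Here $\max_j v_j=\sqrt{8/g}$ and $\sum_jv_j^2\le8(1+2\log p)/g\le28(\log p)/g$. With $\Theta=\operatorname{diag}(|\delta_j|^{-1/2})$ and $V=\operatorname{diag}(v_j)$, it follows that

$$\|\Theta H\Theta\|\le\|(I_p+V)H(I_p+V)\|\le\bigl(1+2\sqrt{8/g}\bigr)\|H\|+\max_{j,k}|h_{jk}|\sum_jv_j^2<1.$$

Hence $\operatorname{diag}(\delta_j)+tH$ is nonsingular for $0\le t\le1$. Equivalently, $z$ is never an eigenvalue of $Y^{1/2}(I_p+tH)Y^{1/2}$. The $i$th eigenvalue of this matrix starts at $y_i$ and cannot cross $y_ie^{\pm g/8}$. ∎

### Proof of Lemma 3

The polynomial $F_k$ is homogeneous of degree $k$. If $y\in\mathbb C^p$ has support $I$ with $\#I=k\ge1$, then $F_k(y)=|A_I|\prod_{i\in I}y_i\ne0$. So (2) has no solutions at infinity, and by Bézout's theorem it has exactly $p!$ complex solutions counted with multiplicity. For $A\in\mathcal R$, the $p!$ positive solutions are therefore simple, and there are no others.

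We use the Euler–Jacobi formula (Griffiths and Harris (1978), Chapter 5, Section 2) in the following form. Let $P_1,\dots,P_m$ be polynomials on $\mathbb C^m$ whose top degree parts vanish simultaneously only at the origin, and whose common zeros are simple. Then

$$\sum_{P(x)=0}\frac{f(x)}{\det(\partial P/\partial x)}=0$$

for every polynomial $f$ with $\deg f\le\sum_k\deg P_k-m-1$.

Let $\tilde a$ be another vector for which (2) has $p!$ distinct solutions. Apply the formula in the variables $(y,t)$ to

$$F_k(y)-(1-t)e_k(a)-t\,e_k(\tilde a)\quad(1\le k\le p),\qquad t(t-1).$$

The condition on top degree parts holds, and the Jacobian is $(2t-1)J_A(y)$. The permitted degree is

$$p(p+1)/2+2-(p+1)-1=p(p-1)/2=\deg\Delta .$$

Taking $f=\Delta$ shows that $\sum_y\Delta(y)/J_A(y)$ is the same for $a$ and $\tilde a$.

Now let all ratios $\tilde a_{i+1}/\tilde a_i$ tend to infinity. By the proof of Lemma 2(a), there is one solution for each ordering of the coordinates, and the ratios of its consecutive ordered coordinates diverge. The quotient $\Delta/J_A$ is invariant under simultaneous relabelling of $y$ and $A$, so consider the solution with $y_1>\dots>y_p$. For this solution,

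$$F_k(y)\sim|A_{\{1,\dots,k\}}|\,y_1\cdots y_k,\qquad \frac{y_i}{F_k}\frac{\partial F_k}{\partial y_i}\to 1_{\{i\le k\}}.$$

The limiting matrix has determinant one. Therefore

$$J_A(y)\sim\prod_k|A_{\{1,\dots,k\}}|\prod_iy_i^{p-i},\qquad\Delta(y)\sim\prod_iy_i^{p-i}.$$

Summing the limits of $\Delta/J_A$ over the $p!$ orderings gives $\omega(A)$. ∎

### Proof of Theorem 1

Write $\rho=\rho(\Sigma)$ and $\mathcal U=\{A:\kappa(A)<1/\rho\}$.

(i) First let $S$ be Wishart. By Lemmas 2 and 3, $\Omega\ge\omega$ on $\mathcal U$. The two densities in Lemma 1 give $\mathcal U$ the same mass, so they agree almost everywhere on $\mathcal U$. This proves (3) in the Wishart case. Simple solutions of (2) depend continuously on $A$, so in fact

$$\Omega(A)=\omega(A)\qquad\text{for every }A\in\mathcal U.\tag{11}$$

For the general case, let $f$ be bounded, continuous and invariant under signed permutations. Let $\alpha(s)$ and $\beta(s)$ be the means of $f(K)$ and $f(T'T)$ when $S=O\operatorname{diag}(s)O'$ and $O$ is Haar distributed. Both $K$ and $T'T$ then have spectrum $s$.

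The Wishart case gives $\alpha(s)=\beta(s)$ for almost every $s$ with $\max s_i/\min s_i<1/\rho$. On this set, (7) shows that $W$ has simple eigenvalues for every $O$. Hence $\alpha$ and $\beta$ are continuous there, and agree everywhere on the set. Integrating over the spectrum of $S$ proves (3).

(ii) Consider

$$A_r=\operatorname{diag}\left(\begin{pmatrix}1&r\\r&1\end{pmatrix},I_{p-2}\right),\qquad r_0=\frac{1-\rho}{1+\rho}.$$

Then $\kappa(A_r)=(1+r)/(1-r)$, which equals $1/\rho$ at $r_0$. To solve (2), choose a pair $\{u,v\}$, assign the other $a_m$ to $y_3,\dots,y_p$ in any order, and let $y_1,y_2$ be the roots of

$$x^2-(a_u+a_v)x+a_ua_v/(1-r^2).$$

The roots are real, and then positive, exactly when $r\le r_{uv}:=|a_u-a_v|/(a_u+a_v)$. Note that $\min r_{uv}=r_0$.

For $r\ne r_{uv}$, applying the chain rule through the eigenvalues of the leading $2\times2$ block of $YA_r$ gives

$$\frac{\Delta(y)}{J_{A_r}(y)}=w_{uv}(r):=\frac1{1-r^2}\prod_{m\ne u,v}\frac{(a_m-y_1)(a_m-y_2)}{(a_m-a_u)(a_m-a_v)}.$$

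Each $w_{uv}$ is continuous on $(0,1)$. By (11) and continuity,

$$2(p-2)!\sum_{u<v}|w_{uv}(r_0)|=\omega(A_{r_0}).$$

If $r_{uv}=r_0$, then $u,v$ are adjacent, and $y_1=y_2=(a_u+a_v)/2$ at $r_0$. Thus $w_{uv}(r_0)>0$. These terms drop out of $\Omega(A_r)$ when $r>r_0$, so $\Omega(A_r)<\omega(A_r)$ for all $r$ slightly larger than $r_0$.

For such $r$ all $p!$ complex solutions are simple. Under a small perturbation of $A_r$, the real solutions stay real and the others stay nonreal. The strict inequality therefore holds on a neighbourhood of $A_r$. Since $r$ may be arbitrarily close to $r_0$, (ii) follows. ∎

### Proof of Theorem 2

The set $\mathcal R$ is invariant under signed permutations. Lemmas 1 and 3 give

$$d(\Sigma)=\frac1{p!}\int\phi\,(\omega-\Omega)_+\le P(T'T\notin\mathcal R).\tag{12}$$

*Upper bound.* By (4), (12) and Lemma 2(b),

$$\varepsilon\le P(B_1\cdots B_{p-1}\le\eta).\tag{13}$$

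The law $\mathrm{Beta}(\nu/2,1/2)$ of $B_{p-1}$ is stochastically larger than $\mathrm{Beta}(\nu/2,1)$, so $P(B_{p-1}\le x)\le x^{\nu/2}$ for all $x\ge0$. Hence $\varepsilon\le\eta^{\nu/2}\prod_{i\le p-2}EB_i^{-\nu/2}$. For $i\le p-2$,

$$EB_i^{-\nu/2}=\frac{\Gamma((p-i-1)/2)}{\Gamma(p-i-1/2)}\cdot\frac{\Gamma((n+p+1-2i)/2)}{\Gamma((n-i+1)/2)}\le C_p\,n^{(p-i)/2}.$$

The exponents sum to $(p+1)(p-2)/4$.

*The case $p=2$.* Here $R(K)=R(M)$ with $M=G'\Lambda^{-1}G$. If $\lambda_2/\lambda_1=\rho$, then

$$|R(K)|=\frac{|M|}{m_{11}m_{22}}\ge\frac{4|M|}{(\operatorname{tr}M)^2}=\eta.\tag{14}$$

Thus $d(\Sigma)\ge P(B_1<\eta)$, which matches (13). Since $B_1$ has the law of $n/(n+t_n^2)$, we obtain (6).

*Lower bound.* We claim that

$$\varepsilon(n,p,\rho)\ge c_pP(B_{p-1}<\eta).\tag{15}$$

Only $p\ge3$ remains. Keep $\lambda_p/\lambda_{p-1}=\rho$ and send the other ratios to zero. By Lemma 4 in the Appendix, it suffices to bound below the distance between $K_*^\circ$ and $(T'T)^\circ$.

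Up to signs, $K_*=Q_*'Q_*$, where $Q_*$ is $T$ with its trailing $2\times2$ block $T_2$ replaced by a matrix $Q_2$. This $Q_2$ is the matrix (1) for a two-dimensional problem with $\nu$ degrees of freedom and ratio $\rho$. Let $h$ be the density of the law of $(Q_2'Q_2)^\circ$ with respect to that of $(T_2'T_2)^\circ$.

The last two rows of $Q_*$ are $(Z,Q_2)$, where $Z$ is standard Gaussian and independent of $Q_2$. Rotating these two rows leaves the Gram matrix unchanged and preserves the conditional law of $Z$. The same is true of $T$. So the conditional law of the Gram matrix, given its trailing block, is the same in both cases. For bounded $f$ invariant under signed permutations, this gives

$$Ef(K_*)=E\bigl[f(T'T)\,h(T_2'T_2)\bigr].$$

By Theorem 1, $h=1$ on $\{\kappa<1/\rho\}$. By (14), $h=0$ on $\{|R|<\eta\}$. Let $f$ be the indicator that every $2\times2$ principal submatrix belongs to one of these two sets. Then

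$$\varepsilon\ge Ef(T'T)-Ef(K_*)=P\bigl(f(T'T)=1,\ B_{p-1}<\eta\bigr).$$

For $j<k$, column $k$ of $T$ vanishes in row $j$, so $R(T'T)_{jk}^2\le1-B_j$. Every $2\times2$ principal submatrix other than the trailing one therefore has condition number at most

$$U=\frac{\max_jN_j}{\min_jN_j}\cdot\frac{1+r}{1-r},\qquad r=\max_{j\le p-2}\sqrt{1-B_j}.$$

Since $U$ is independent of $B_{p-1}$,

$$\varepsilon\ge P(U<1/\rho)\,P(B_{p-1}<\eta).$$

The probability $P(\sqrt n\log U<1)$ is positive for each $n\ge p$, and has a positive limit by the central limit theorem. This proves (15) for $\rho\le e^{-1/\sqrt n}$.

Next, $-n\log B_i$ converges in law to $\chi^2_{p-i}$. In particular,

$$\inf_{n\ge p}P(-n\log B_{p-1}>x)>0\qquad\text{for every }x.\tag{16}$$

At $\rho=e^{-1/\sqrt n}$ we have $\eta\ge e^{-1/(4n)}$, so $\varepsilon$ is bounded below there by a positive constant depending only on $p$. As $\varepsilon$ is nondecreasing in $\rho$, (15) holds for all $\rho$.

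Finally,

$$P(B_{p-1}<\eta)\ge\frac{\eta^{\nu/2}}{(\nu/2)\,\mathrm B(\nu/2,1/2)}\ge\frac{\eta^{\nu/2}}{2\sqrt n},$$

which completes (5). The criterion $\eta^n\to0$ is sufficient by (13) and the tightness of $-n\sum_i\log B_i$. It is necessary by (15) and (16). ∎

### Proof of Theorem 3

By Theorem II.13 of Davidson and Szarek (2001), for $t>0$ the singular values of an $n\times p$ standard Gaussian matrix all lie within $\sqrt p+t$ of $\sqrt n$, except with probability at most $2e^{-t^2/2}$. Hence, for $\sqrt{p/n}<x<1$,

$$P\Bigl(\kappa(T'T)\ge\Bigl(\frac{1+x}{1-x}\Bigr)^2\Bigr)\le2e^{-(x\sqrt n-\sqrt p)^2/2}.\tag{17}$$

(i) Take $x=\tau$, and use (12) and Lemma 2(a).

(ii) Let $g=1-\rho\ge200^2p/n$ and $H=R(T'T)-I_p$. The eigenvalues of $R(A)$ lie in $[1/\kappa(A),\kappa(A)]$, so $\|H\|\le\kappa(T'T)-1$. Taking $x=\sqrt g/100$ in (17) gives

$$P(\|H\|\ge\sqrt g/14)\le2e^{-ng/80000}.$$

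For $j<k$, condition on column $k$ of $T$. Then $h_{jk}$ is distributed as one coordinate of a uniform unit vector in dimension $n+p+1-2j\ge n/2$. The standard bound for spherical caps gives $P(|h_{jk}|\ge x)\le2e^{-nx^2/4}$. Take $x=g/(56\log p)$ and sum over pairs. Lemma 2(c) and (12) yield

$$\varepsilon\le2e^{-ng/80000}+p(p-1)\exp\{-ng^2/(112\log p)^2\},$$

which implies (ii).

(iii) Apply Lemma 4 with blocks $\{2b-1,2b\}$ for $b\le m=\lfloor p/2\rfloor$, and a final singleton if $p$ is odd. We compare $K_*$ and $T'T$ through the invariant statistic

$$u(A)=\sum_j(A_{jj}-n)^2.$$

Let $A_b$ denote the $b$th diagonal block. Its contribution to $u(A)$ is

$$\operatorname{tr}(A_b-nI_2)^2-2A_{2b-1,2b}^2 .$$

The trace term is the same for the two matrices, because $(K_*)_b=V_b'(T'T)_bV_b$.

Put $\nu_b=n-2b+2\ge2$ and $Q_b=T_bV_b$. The entries of $TV$ below this block are standard Gaussian and independent of $T_b$. Therefore

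$$E(T'T)_{2b-1,2b}^2=\nu_b-1+(p-2b),\qquad E(K_*)_{2b-1,2b}^2=E(Q_b'Q_b)_{12}^2+(p-2b).$$

We have $1-\eta\le(1-\rho)^2\le1/(6n)$ and $\operatorname{tr}Q_b'Q_b\sim\chi^2_{2\nu_b}$. By (14),

$$E(Q_b'Q_b)_{12}^2\le\frac{1-\eta}4E(\operatorname{tr}Q_b'Q_b)^2=(1-\eta)\nu_b(\nu_b+1)\le\frac{\nu_b-1}2.$$

Summing over blocks gives

$$\delta:=Eu(K_*)-Eu(T'T)\ge\sum_{b\le m}(\nu_b-1)=m(n-m)\ge np/6.$$

We next bound the variances. Put $k_b=n+p+1-4b$, so that $|k_b-n|\le p$. The entries of $(T'T)_b-k_bI_2$ have fourth moments $O(n^2)$, and hence so do those of $(K_*)_b-k_bI_2$. Expanding $(A_{jj}-n)^2$ around $A_{jj}=k_b$ shows that each block contributes variance $O(n^2+p^2n)$. The same holds for a singleton.

Different blocks depend on different columns of $T$ and are independent. So both $u(K_*)$ and $u(T'T)$ have variance at most $C_0n^2p^2$, with $C_0$ absolute.

Integrate $u-Eu(T'T)$ against the difference of the laws of $K_*^\circ$ and $(T'T)^\circ$. The Cauchy–Schwarz inequality gives

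$$\delta^2\le2\varepsilon\,(2C_0n^2p^2+\delta^2).$$

Since $\delta\ge np/6$, this proves (iii). ∎

### Proof of Theorem 4

We use the integration by parts behind Stein's unbiased risk estimate (see Dey and Srinivasan (1985)). Given $G$, the ordered eigenvalues have density proportional to

$$\Delta(l)\prod_il_i^{(n-p-1)/2}e^{-m_{ii}l_i/2},\qquad M=G'\Lambda^{-1}G .$$

This vanishes where two eigenvalues meet, and $K_{ii}=m_{ii}l_i$. Multiply the density by $l_i$, differentiate in $l_i$ and integrate. For $i<p$ this gives

$$EK_{ii}=n-p+1+2\sum_{j\ne i}E\frac{l_i}{l_i-l_j}.$$

Choose $k$ with $\lambda_{k+1}/\lambda_k=\rho(\Sigma)$, and write $W=\Lambda^{1/2}S\Lambda^{1/2}$ with $S=TT'$. Summing over $i\le k$ and using (7),

$$\sum_{i\le k}(EK_{ii}-EN_i)=2\sum_{i\le k<j}E\frac{l_j}{l_i-l_j}\ge2E\frac{l_{k+1}}{l_k}\ge2\rho(\Sigma)E[\kappa(S)^{-1}].$$

Both $K$ and $T'T$ have trace $\operatorname{tr}S\sim\chi^2_{np}$. Their diagonals divided by the trace are functions of $S/\operatorname{tr}S$, which is independent of $\operatorname{tr}S$. So the means of $\sum_{i\le k}A_{ii}/\operatorname{tr}A$ for $A=K$ and $A=T'T$ differ by at least $2\rho(\Sigma)E[\kappa(S)^{-1}]/(np)$. This statistic takes values in $[0,1]$, and the theorem follows. ∎

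### Proof of Corollary 1

Stein's loss is minimized by $D_{ii}=1/K_{ii}$, and its minimum is $-\log|R(K)|\ge0$. Let

$$X=-\log|R(T'T)|=-\sum_{i<p}\log B_i .$$

Integrate over the common part of the two symmetrized laws, and apply the Cauchy–Schwarz inequality to the remainder. This gives

$$E_\Sigma\,\ell_1\ge EX-\{d(\Sigma)\,EX^2\}^{1/2}.$$

The parameters $(\alpha,\beta)$ of each $B_i$ satisfy $\alpha\ge1$ and $\beta\le\alpha$. With $\psi$ the digamma function, $-\log B_i$ therefore has mean at most $\alpha\psi'(\alpha)\le2$ and variance at most $\psi'(1)<2$. Hence $(EX^2)^{1/2}\le3p$.

Finally, $EX=\sum_i(E\log N_i-E\log\chi^2_{n-i+1})$, and $E\log\chi_m^2\ge\log m-2/m$. ∎

## A Limit for blocks of size one or two

The following lemma is a special case of the block-wise limit of Sheena and Takemura (2008). We give a direct proof in the form used above.

Partition $\{1,\dots,p\}$ into consecutive blocks of size one or two, and put $\Lambda_0=\operatorname{diag}(1,\rho)$. For a block $b$ of size two, let $T_b$ be the corresponding diagonal block of $T$. Let $Q_b$ be the matrix $Q$ of (1) for the sample matrix $\Lambda_0^{1/2}T_bT_b'\Lambda_0^{1/2}$ and the population matrix $\Lambda_0$. Since $Q_bQ_b'=T_bT_b'$, we have $Q_b=T_bV_b$ with $V_b$ orthogonal. Put $V_b=1$ for singletons, and

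$$V=\operatorname{diag}(V_b),\qquad K_*=V'T'TV .$$

**Lemma 4** *Let $\lambda_{i+1}/\lambda_i=\rho$ inside each block of size two, and let the ratios between consecutive blocks tend to zero. Then $K^\circ$ converges in law to $K_*^\circ$. In particular, the total variation distance between the laws of $K_*^\circ$ and $(T'T)^\circ$ is at most $\varepsilon(n,p,\rho)$.*

*Proof.* Take $W=\Lambda^{1/2}TT'\Lambda^{1/2}$ and fix $T$. Since $QQ'=TT'$, the matrix $T^{-1}Q$ is orthogonal. By (7), the ratios $l_i/\lambda_i$ stay in a compact subset of $(0,\infty)$. Pass to a subsequence along which these ratios, $G$ and $Q$ converge.

We have $q_{ij}=g_{ij}(l_j/\lambda_i)^{1/2}$, and both $Q$ and $G$ are bounded. So the limit of $Q$ is block lower triangular, and the limit of $G$ is block upper triangular. An orthogonal block triangular matrix is block diagonal. Hence the limits of $T^{-1}Q$ and $G$ are block diagonal.

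On a block $b$ of size two, the limit of $Q$ thus has the form $\Lambda_0^{-1/2}G_bL_b^{1/2}$, with $G_b$ orthogonal, $L_b$ diagonal and ordered, and

$$G_bL_bG_b'=\Lambda_0^{1/2}T_bT_b'\Lambda_0^{1/2}.$$

Almost surely this identifies the block with $Q_b$, up to column signs. Every subsequential limit of $Q$ therefore equals $TV$ up to column signs, which proves the convergence. The last assertion follows because total variation distance is lower semicontinuous under weak convergence. ∎

## References

[1] Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.*, **34**, 122–148.

[2] Arnold, V. I. (1985). On the Newtonian potential of hyperbolic layers. *Selecta Math. Soviet.*, **4**, 103–106.

[3] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, **1**, 317–366. North-Holland, Amsterdam.

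[4] Dey, D. K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.*, **13**, 1581–1591.

[5] Friedland, S. (1975). On inverse multiplicative eigenvalue problems for matrices. *Linear Algebra Appl.*, **12**, 127–137.

[6] Griffiths, P. and Harris, J. (1978). *Principles of Algebraic Geometry.* Wiley, New York.

[7] Hadeler, K. P. (1969). Multiplikative inverse Eigenwertprobleme. *Linear Algebra Appl.*, **2**, 65–86.

[8] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.*, **1**, 361–380.

[9] Kessy, A., Lewin, A. and Strimmer, K. (2018). Optimal whitening and decorrelation. *Amer. Statist.*, **72**, 309–314.

[10] Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, **151**, 233–264.

[11] Sheena, Y. and Takemura, A. (2007). An asymptotic expansion of Wishart distribution when the population eigenvalues are infinitely dispersed. *Stat. Methodol.*, **4**, 158–184.

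[12] Sheena, Y. and Takemura, A. (2008). Asymptotic distribution of Wishart matrix for block-wise dispersion of population eigenvalues. *J. Multivariate Anal.*, **99**, 751–775.

[13] Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.*, **94**, 271–299. (Results are numbered as in Technical Report METR 2002-13, University of Tokyo.)
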